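\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bK}{\mathbf K}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\title{Estimation of relative risk, odds ratio and their logarithms\\
with minimax sample size and uniformly high efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased sequential estimators are constructed for the relative risk, the odds ratio and their logarithms, using samples taken in pairs from two Bernoulli populations. They guarantee a target $A$ for the relative variance, or for the variance in the logarithmic cases. Their efficiency with respect to the Cram\'er--Rao bound is $1-O(A)$ uniformly in the two probabilities, so the attribute need not be rare. For the odds ratio and its logarithm the target can be met with equality for all probabilities, with an average sample size that is exactly minimax relative to that bound. For the relative risk and its logarithm the same minimax coefficient is attained up to $O(A^{-1/2})$ additional pairs, and an addition of this order is shown to be necessary.
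\end{abstract}

\section{Introduction}
\label{sec:intro}

Let a binary attribute occur with probabilities $p_1,p_2\in(0,1)$ in two populations, and write $q_i=1-p_i$. The populations are usually compared through the \emph{relative risk} (RR) $p_1/p_2$, the \emph{odds ratio} (OR) $p_1q_2/(q_1p_2)$, or their logarithms (LRR and LOR). Let $\zeta$ be any of these four parameters, and set $\alpha=1$ for RR and OR and $\alpha=0$ for LRR and LOR. The error of an unbiased estimator $\hat\zeta$ will be measured by
\[
v=\Var[\hat\zeta]/\zeta^{2\alpha},
\]
that is, by relative variance for RR and OR and by variance for LRR and LOR. The estimator \emph{guarantees} a target $A$ if $v\le A$ for all $p_1,p_2$.

Observations are independent Bernoulli variables, and they arrive in pairs with one member from each population. The number $U$ of pairs is decided sequentially. Define $J=J_1+J_2$ and $I$ by
\begin{equation}
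\label{eq:IJ}
J_i=\frac1{p_i},\ \ I=J-2\quad\text{for RR and LRR};\qquad
J_i=\frac1{p_iq_i},\ \ I=J\quad\text{for OR and LOR}.
\end{equation}
The Cram\'er--Rao bound for $n$ pairs is $v\ge I/n$. Accordingly, as in \cite{MendoRatio,MendoRare}, the \emph{efficiency} is
\begin{equation}
\label{eq:eff}
\eta=\frac{I}{v\E[U]}.
\end{equation}

Sequential inference for the OR was studied asymptotically by Siegmund \cite{Siegmund}. Unbiased estimators with a non-asymptotic guarantee are due to Mendo, first for the odds and log odds of one population \cite{MendoOdds} and then for the four parameters above \cite{MendoRatio,MendoRare}. The method of \cite{MendoRatio} has two stages. For RR with balanced sample sizes, its bound on the average number of samples from each population is $(1/A+r_1+3)J$, where the first-stage parameter $r_1$ grows like $A^{-1/2}$.

The closest earlier work is \cite{MendoRare}. Let $\mu_0=1$ for RR and OR, $\mu_0=5/4$ for LRR and LOR, $r_0=\lceil1/A+\mu_0\rceil$, $\phi=\sqrt{p_1p_2}$ and $\rho=\max\{p_1,p_2\}$. Theorems 3 and 4 of that paper state that its estimators, which guarantee $A$, satisfy
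\begin{align}
\label{eq:oldRR}
\eta&>\frac{r_0-\mu_0}{r_0+\alpha}\cdot
\frac{r_0-\sqrt{\alpha^2+\phi^2(r_0^2-\alpha^2)}}{r_0-\alpha}\cdot
\frac{2\sqrt[4]{r_0^2-\alpha^2}}{2\sqrt[4]{r_0^2-\alpha^2}+\sqrt\phi}
&&\text{for RR and LRR},\\
\label{eq:oldOR}
\eta&>\frac{r_0-\mu_0}{r_0+\alpha}\,(1-\rho)
&&\text{for OR and LOR}.
\end{align}
These bounds are close to $1$ only for rare attributes. They vanish as $\phi\to1$ and $\rho\to1$ respectively, and for fixed $p_1,p_2$ they do not tend to $1$ as $A\to0$.

This paper removes the restriction to rare attributes and determines the optimal constants. The contributions are the following.
\begin{itemize}
\item For \emph{all} $p_1,p_2$, the new estimators have $\eta\ge1/(1+2A)$ for OR, $\eta\ge1/(1+A/2)$ for LOR, $\eta>1-5A$ for RR and $\eta>1-3A/2$ for LRR.
\item For OR and LOR, the least possible value of $\sup_{p_1,p_2}\E[U]/I$, among all unbiased sequential estimators that guarantee $A$, is found exactly. It is an explicit function $c(A)$, and it is attained with $v=A$ for all $p_1,p_2$.
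\item For RR and LRR, $\E[U]\le c(A)I+O(A^{-1/2})$ is achieved uniformly in $p_1,p_2$. Neither the coefficient $c(A)$ nor the order of the last term can be reduced.
\end{itemize}

The estimators in \cite{MendoRare} transform the two input sequences into one and apply inverse binomial sampling (IBS) to it. Here the estimate is computed from the original counts of successes and failures. What is new is the stopping rule, which merges these counts into a single random counter in such a way that the variance telescopes.

Several ingredients have precedents. Omitting the last observation to obtain unbiasedness is familiar from IBS \cite{Haldane} and from fixed-cost sampling \cite{Pathak}. The statistic used for OR is Jewell's \cite{Jewell}. The use of harmonic numbers and of shifts by $\pm\alpha$ follows \cite{MendoOdds}, and pilot samples are used in \cite{MendoRatio}. For a single probability, Huber \cite{Huber} used randomization to make the relative error independent of the parameter. The telescoping identity is of Markov--Wilf--Zeilberger type \cite{MZ}, and weights of the kind that appear in it also arise when composing Bernstein--Durrmeyer operators \cite{Abel}.

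The results have two limitations. Optimality is in the minimax sense, and it is not claimed that fewer pairs than in \cite{MendoRare} are used at every $(p_1,p_2)$. For RR and LRR, the constants $5$ and $3/2$ above and the constant in the term $O(A^{-1/2})$ are not claimed to be optimal.

Some notation will be needed. The harmonic numbers are $H_k=1+\dots+1/k$, with $H_0=0$; the trigamma function is $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$; and $x^+=\max\{x,0\}$. For an integer $r\ge2$, let
\begin{equation}
\label{eq:Ar}
A_r=\frac1{r-1},\ \ \mu=1\quad\text{for RR and OR};\qquad
A_r=\psi'(r),\ \ \mu=\frac12\quad\text{for LRR and LOR}.
\end{equation}
In both cases $r-\mu\le1/A_r<r$. Targets are assumed to satisfy $0<A\le A_2$. The harmonic mean of the probabilities is $\delta=2p_1p_2/(p_1+p_2)\le\phi$; for RR and LRR it equals $2/J$. If $B$ is binomial with parameters $n$ and $p$, shifting the summation index gives, for $k\ge1$ and any function $\varphi$,
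\begin{align}
\label{eq:bin1}
\E\left[\frac{(n+1)\cdots(n+k)}{(B+1)\cdots(B+k)}\right]&\le\frac1{p^k},\\
\label{eq:bin2}
\E[(n-B)\varphi(B)]&=\frac{1-p}{p}\E[B\varphi(B-1)].
\end{align}

Section~\ref{sec:proc} defines the estimators and obtains their variance. Upper and lower bounds on the sample size are given in Section~\ref{sec:pairs}, and the efficiency is compared with Eqs.~\eqref{eq:oldRR} and \eqref{eq:oldOR} in Section~\ref{sec:eff}. Section~\ref{sec:concl} concludes. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Estimation procedure}
\label{sec:proc}

A \emph{counter} is a non-negative integer variable that grows in unit steps. The stopping rule is built from the following operation, in which all random choices use fresh, independent randomness.

\begin{algorithm}[Merging two counters]
\label{alg:merge}
\ \\
\textbf{Inputs}: Counters $x$, $y$ that never increase simultaneously, at least one of which starts at $0$.
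\begin{enumerate}
\item Set $k=0$.
\item Whenever $(x,y)$ changes to $(x+1,y)$, add $1$ to $k$ with probability $(y-k)/(x+y+1)$.
\item Whenever $(x,y)$ changes to $(x,y+1)$, add $1$ to $k$ with probability $(x-k)/(x+y+1)$.
\end{enumerate}
\textbf{Output}: The counter $k$.
\end{algorithm}

The output never exceeds $\min\{x,y\}$. Four counters are merged by applying the algorithm to $(x_1,x_2)$, to $(x_3,x_4)$, and to the two resulting outputs. In the next result $\bx$ is a vector of two or four counters, and $\be_j$ is the $j$-th unit vector.

\begin{proposition}
\label{prop:merge}
For any deterministic order of the increments, the probability $\pi_k(\bx)$ that the merged counter equals $k$ depends only on the current value of $\bx$. For two counters,
\begin{equation}
\label{eq:pi}
\pi_k(x,y)=\binom xk\binom yk\bigg/\binom{x+y}{x}.
\end{equation}
For $k\ge1$, the tail $h_k(\bx)=\sum_{i\ge k}\pi_i(\bx)$ is $0$ if $\min_jx_j<k$ and tends to $1$ as $\min_jx_j\to\infty$. Moreover,
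\begin{align}
\label{eq:key}
h_k(\bx)-h_k(\bx-\be_j)&=\frac{k^2\pi_k(\bx)}{x_j^2}\qquad\text{if }x_j\ge1,\\
\label{eq:shift}
h_k\big((\bx-1)^+\big)&\ge h_{k+1}(\bx),
\end{align}
where $(\bx-1)^+$ is taken componentwise.
\end{proposition}

The samples will be read one at a time, beginning each pair with population $1$. At any stage, let $S_i$ and $F_i$ be the numbers of successes and failures read from population $i$, and $n_i=S_i+F_i$. The counters to be merged are
\begin{equation}
\label{eq:x}
\bx=\begin{cases}
\big((S_1-\alpha)^+,\ S_2+\alpha\big)&\text{for RR and LRR},\\[1mm]
\big((S_1-\alpha)^+,\ F_1+\alpha,\ S_2+\alpha,\ (F_2-\alpha)^+\big)&\text{for OR and LOR}.
\end{cases}
\end{equation}
The estimate is based on the statistic
\begin{equation}
\label{eq:Z}
Z=\begin{cases}
\dfrac{S_1}{n_1}\cdot\dfrac{n_2+1}{S_2+1}&\text{for RR (with $Z=0$ if $n_1=0$)},\\[3mm]
(H_{S_1}-H_{n_1})-(H_{S_2}-H_{n_2})&\text{for LRR},\\[1mm]
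\dfrac{S_1}{F_1+1}\cdot\dfrac{F_2}{S_2+1}&\text{for OR},\\[3mm]
(H_{S_1}-H_{F_1})-(H_{S_2}-H_{F_2})&\text{for LOR}.
\end{cases}
\end{equation}
A subscript $t$ will denote the value after $t$ samples have been read in total.

\begin{algorithm}[Estimation of RR, LRR, OR or LOR]
\label{alg:basic}
\ \\
\textbf{Inputs}: An integer $r\ge2$ and the sequence of pairs.
\begin{enumerate}
\item Read samples, updating the counters in Eq.~\eqref{eq:x} and their merged counter after each one.
\item Stop when the merged counter reaches $r$. If this happens at the $T$-th sample, $U=\lceil T/2\rceil$ pairs have been used.
\end{enumerate}
\textbf{Output}: $\hat\zeta=Z_{T-1}$.
\end{algorithm}

Let $\gamma=(3r+1)/(r+1)^2$ for RR and $\gamma=1/(r+1)$ for LRR.

\begin{theorem}
\label{thm:var}
For any $r\ge2$ and $p_1,p_2\in(0,1)$, Algorithm~\ref{alg:basic} ends with probability $1$ and its output is unbiased. In addition,
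\begin{align}
\label{eq:varOR}
v&=A_r&&\text{for OR and LOR},\\
\label{eq:varRR}
v&\le A_r\,\frac{1-\delta}{1-\gamma\delta}<A_r&&\text{for RR and LRR}.
\end{align}
\end{theorem}

A target $A$ is therefore guaranteed by choosing
\begin{equation}
\label{eq:r}
r=\lceil1/A+\mu\rceil.
\end{equation}

The reason for the equality in Eq.~\eqref{eq:varOR} is easiest to see for LOR. Each sample changes $Z$ by $\pm1/x_j$, where $x_j$ is the counter it increments. The estimation error consists of the changes from time $T$ onwards, and these are orthogonal. The variance is thus the mean of $\sum h_r(\bx)/x_j^2$, summed along the infinite path followed by the counters. Because of Eq.~\eqref{eq:key}, this sum is $\psi'(r)$ for \emph{every} path on which all counters tend to infinity.

\section{Average number of input pairs}
\label{sec:pairs}

\subsection{Upper bounds}

\begin{proposition}
\label{prop:time}
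For any $r\ge2$ and $p_1,p_2\in(0,1)$, Algorithm~\ref{alg:basic} satisfies $\E[U]\le(r+\alpha)J$.
\end{proposition}

The method also applies to the group sampling of \cite{MendoRatio}, in which each group has $l_i\ge1$ samples from population $i$. The $n$-th sample of population $i$ is assigned the time $n/l_i$, and samples are read in order of time, with population $1$ first in case of a tie.

\begin{proposition}
\label{prop:groups}
With group sampling, the output of Algorithm~\ref{alg:basic} is unbiased and has $v\le A_r$, with equality for OR and LOR. The average number of groups is at most $(r+\alpha)(J_1/l_1+J_2/l_2)+1$.
\end{proposition}

Sampling in pairs is assumed from here on. Two losses remain to be removed. The first is the rounding in Eq.~\eqref{eq:r}, which can be avoided by randomizing $r$. Let $\ell(k)=1/k$ if $\alpha=1$ and $\ell(k)=\psi'(k)$ if $\alpha=0$. There are a unique integer $r\ge2$ and a unique $\omega\in[0,1)$ such that
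\begin{equation}
\label{eq:omega}
(1-\omega)\ell(r)+\omega\ell(r+1)=\frac{A}{1+\alpha A}.
\end{equation}
With these values, define
\begin{equation}
\label{eq:c}
c(A)=r+\omega+\alpha.
\end{equation}
In particular, $c(A_r)=r+\alpha$. As $A\to0$, $c(A)$ equals $1/A+2+O(A)$ for RR and OR, and $1/A+1/2+O(A)$ for LRR and LOR.

The second loss affects RR and LRR only. By Eq.~\eqref{eq:varRR}, Algorithm~\ref{alg:basic} is more accurate than required when $\delta$ is not small. A short pilot stage can detect this and lower $r$. The pilot uses Bernoulli variables with parameter $\delta$, generated as follows. Take a pair $(X_1,X_2)$, and output $X_1$ if $X_1=X_2$. Otherwise take further pairs, inspecting one member of each chosen with equal probabilities, until the inspected member is a success. Output $X_1$ if that success belongs to population $2$, and $X_2$ if it belongs to population $1$. The loop in this construction is Algorithm~1 of \cite{MendoRare}.

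\begin{algorithm}[Estimation with minimax sample size]
\label{alg:minimax}
\ \\
\textbf{Inputs}: The target $A$ and the sequence of pairs.
\begin{enumerate}
\item Obtain $r$ and $\omega$ from Eq.~\eqref{eq:omega}. Set $R=r+1$ with probability $\omega$, and $R=r$ otherwise. Let $M=1/A_R$.
\item For OR and LOR, or if $M<9$, set $R'=R$. In all other cases, let $\lambda=\lfloor\sqrt M\rfloor$ and $N=\lfloor M/\lambda\rfloor-2$, generate $N$ Bernoulli variables with parameter $\delta$, and set $R'=R-\lambda B$, where $B$ is their sum.
\item Run Algorithm~\ref{alg:basic} with parameter $R'$ on new pairs.
\item For RR and OR, multiply the result by $(1+A)(1-1/R)$.
\end{enumerate}
\textbf{Output}: The resulting value, $\hat\zeta$.
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Algorithm~\ref{alg:minimax} is unbiased and guarantees $A$, with $v=A$ for OR and LOR. For any $p_1,p_2\in(0,1)$, its total number of pairs satisfies
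\begin{align}
\label{eq:upOR}
\E[U]&\le c(A)I&&\text{for OR and LOR},\\
\label{eq:upRR}
\E[U]&\le c(A)I+9\sqrt{c(A)}&&\text{for RR and LRR}.
\end{align}
\end{theorem}

As an example, take OR with $A=0.04$, $p_1=0.9$ and $p_2=0.1$. The estimator of \cite{MendoRare} uses $27/0.81+25/0.01\approx2533$ pairs on average \cite[proposition~5]{MendoRare}, whereas Eq.~\eqref{eq:upOR} gives at most $600$. For RR with $p_1=p_2=1/2$, the former uses at least $4/A$ pairs \cite[proposition~3]{MendoRare}, and Eq.~\eqref{eq:upRR} gives $2/A+O(A^{-1/2})$.

\subsection{Lower bounds}

The next theorem applies to arbitrary stopping rules and estimators, randomized or not.

\begin{theorem}
\label{thm:lower}
Consider an unbiased sequential estimator that samples in pairs and guarantees $A$.
\begin{enumerate}
\item[(a)] For any of the four parameters, if there are constants $C$, $C'$ such that $\E[U]\le CI+C'$ for all $p_1,p_2\in(0,1)$, then $C\ge c(A)$.
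\item[(b)] For RR and LRR, if $A\le1/9$ then
\[
\liminf_{(p_1,p_2)\to(1,1)}\E[U]>\frac1{3\sqrt A}.
\]
\end{enumerate}
\end{theorem}

For OR and LOR, Theorems~\ref{thm:upper} and \ref{thm:lower} give
\[
\min\ \sup_{p_1,p_2}\frac{\E[U]}{I}=c(A),
\]
where the minimum is over all unbiased sequential estimators that guarantee $A$. For RR and LRR, part (a) shows that the coefficient in Eq.~\eqref{eq:upRR} is optimal. Since $I\to0$ as $(p_1,p_2)\to(1,1)$, part (b) shows that any such bound must contain an additive term of order at least $A^{-1/2}$.

\section{Estimation efficiency}
\label{sec:eff}

The following result replaces Eqs.~\eqref{eq:oldRR} and \eqref{eq:oldOR}. It does not need the pilot stage.

\begin{theorem}
\label{thm:eff}
Let $r$ be given by Eq.~\eqref{eq:r}. For any $p_1,p_2\in(0,1)$, the efficiency of Algorithm~\ref{alg:basic} satisfies
\begin{align}
\label{eq:effOR}
\eta&\ge\frac{r-\mu}{r+\alpha}\ge\frac1{1+A(\mu+\alpha)}&&\text{for OR and LOR},\\
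\label{eq:effRR}
\eta&\ge\frac{r-\mu}{r+\alpha}\,(1-\gamma\delta)&&\text{for RR and LRR}.
\end{align}
In particular, $\eta>1-5A$ for RR and $\eta>1-3A/2$ for LRR. The bounds in terms of $r$ are strictly greater than those in Eqs.~\eqref{eq:oldOR} and \eqref{eq:oldRR} at every $(p_1,p_2)$, assuming $A<1/4$ in the case of RR.
\end{theorem}

For OR, the value that Eq.~\eqref{eq:oldOR} reaches only in the limit $\rho\to0$ now holds everywhere. For LOR the same is true, and in addition the constant $5/4$ is lowered to $1/2$. For RR and LRR, the loss caused by a frequent attribute is of order $A\delta$, so it disappears as the target becomes more demanding. Table~\ref{tab:eff} gives numerical values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
&RR&LRR&OR&LOR\\
\hline
Eqs.~\eqref{eq:oldRR}, \eqref{eq:oldOR}: limit as $p_1,p_2\to0$&92.5&95.3&92.5&95.3\\
Theorem~\ref{thm:eff}: limit as $p_1,p_2\to0$&92.5&98.0&92.5&98.0\\
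Eqs.~\eqref{eq:oldRR}, \eqref{eq:oldOR}: infimum over $p_1,p_2$&0&0&0&0\\
Theorem~\ref{thm:eff}: infimum over $p_1,p_2$&82.5&94.4&92.5&98.0\\
\hline
\end{tabular}
\caption{Lower bounds on efficiency for $A=0.04$, in per cent, rounded down}
\label{tab:eff}
\end{table}

\section{Conclusions}
\label{sec:concl}

Merging the observed counts into one random counter yields unbiased estimators of RR, LRR, OR and LOR that guarantee a target $A$ and have efficiency $1-O(A)$ on the whole parameter space. For OR and LOR the error $v$ does not depend on $p_1,p_2$, and the minimax ratio between average sample size and the Cram\'er--Rao value has been determined exactly. For RR and LRR the optimal coefficient is the same, with an additive term whose optimal order is $A^{-1/2}$. The best constant in that term remains open.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:merge}}

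A second family of weights will be needed later, so both are treated together. For $\beta\in\{0,1\}$ and $k\ge0$, let
\[
\pi_k^\beta(x,y)=\binom{x+\beta}{k+\beta}\binom yk\bigg/\binom{x+y+\beta}{x},
\qquad h_k^\beta=\sum_{i\ge k}\pi_i^\beta.
\]
These are probability functions in $k$ by Vandermonde's identity. Both are symmetric in $x,y$, since $\pi_k^0$ is and
\begin{equation}
\label{eq:pi1}
\pi_k^1(x,y)=\frac{(x+1)(y+1)}{(k+1)(x+y+1)}\,\pi_k^0(x,y).
\end{equation}
Let $x\ge1$, and omit the argument when it is $(x,y)$. From the definition,
\[
\pi_k^\beta(x-1,y)=\frac{(x-k)(x+y+\beta)}{x(x+\beta)}\,\pi_k^\beta,
\qquad
(k+1)(k+1+\beta)\pi_{k+1}^\beta=(x-k)(y-k)\pi_k^\beta.
\]
As $x(x+\beta)-(x-k)(x+y+\beta)=k(k+\beta)-(x-k)(y-k)$, it follows that
\[
\pi_k^\beta-\pi_k^\beta(x-1,y)
=\frac{k(k+\beta)\pi_k^\beta-(k+1)(k+1+\beta)\pi_{k+1}^\beta}{x(x+\beta)}.
\]
Summing over the indices from $k$ upwards,
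\begin{equation}
\label{eq:keybeta}
h_k^\beta(x,y)-h_k^\beta(x-1,y)=\frac{k(k+\beta)}{x(x+\beta)}\,\pi_k^\beta(x,y).
\end{equation}

Initially the output of Algorithm~\ref{alg:merge} has law $\pi^0$, because one input is $0$. If it has this law at $(x-1,y)$, the move to $(x,y)$ increases its probability of being at least $k\ge1$ by
\[
\pi_{k-1}^0(x-1,y)\,\frac{y-k+1}{x+y}=\frac{k^2}{x^2}\,\pi_k^0(x,y).
\]
This agrees with Eq.~\eqref{eq:keybeta}. By induction and symmetry, Eqs.~\eqref{eq:pi} and \eqref{eq:key} hold for two counters.

For four counters, conditioning on the paths of the two intermediate outputs gives
\begin{equation}
\label{eq:four}
h_k(\bx)=\sum_{i,l}\pi_i(x_1,x_2)\,\pi_l(x_3,x_4)\,h_k(i,l).
\end{equation}
Summing by parts in $i$ and using the two-counter identity twice,
\[
h_k(\bx)-h_k(\bx-\be_1)
=\sum_{i\ge1,\,l\ge0}\frac{i^2\pi_i(x_1,x_2)}{x_1^2}\,\pi_l(x_3,x_4)\,\frac{k^2\pi_k(i,l)}{i^2}
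=\frac{k^2\pi_k(\bx)}{x_1^2},
\]
because $\pi_k(0,l)=0$ for $k\ge1$. The other coordinates are handled in the same way. In particular, $h_k$ is non-decreasing in each coordinate. It vanishes for $\min_jx_j<k$ because a merged counter does not exceed its inputs. Its limit $1$ follows from monotonicity, Eq.~\eqref{eq:four} and the fact that $\pi_i(n,n)\to0$ as $n\to\infty$ for each $i$.

Finally, let $K(x,y)$ have the law in Eq.~\eqref{eq:pi}. For $x,y\ge1$, $\pi_{k-1}(x-1,y-1)$ is proportional to $k^2\pi_k(x,y)$ as a function of $k$. Since $k^2$ is increasing, $1+K(x-1,y-1)$ is stochastically at least $K(x,y)$. Hence $K((x-1)^+,(y-1)^+)$ is stochastically at least $(K(x,y)-1)^+$, and this is trivially true also if $xy=0$. This is Eq.~\eqref{eq:shift} for two counters. Applying it at both levels of Eq.~\eqref{eq:four}, together with monotonicity, gives the result for four.
\qed

\subsection{Proof of Theorem~\ref{thm:var}}

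Let $P_t=h_r(\bx_t)$. By Proposition~\ref{prop:merge}, $P_t$ is the probability that $T\le t$ given the two infinite input sequences, and it increases to $1$ almost surely. Thus $T$ is finite. The joint law of $T$ and the inputs is unchanged if $T$ is redefined as $\min\{t:P_t\ge W\}$, with $W$ uniform on $(0,1)$ and independent of the inputs. This version is used below.

Let $\cF_t$ be generated by $W$ and the counts $S_1,F_1,S_2,F_2$ at times $t,t+1,\dots$. These $\sigma$-fields decrease with $t$, and $\{T\le t\}\in\cF_t$.

\emph{Step 1: one step backwards.}
Let $u_t=1/x_j^2$ if sample $t$ raises one of the counters in Eq.~\eqref{eq:x} to the value $x_j$, and $u_t=0$ if it raises none. Write $n,S,F$ for the counts at time $t$ of the population to which that sample belongs. By exchangeability, given $\cF_t$ the sample is a success with probability $S/n$ and a failure with probability $F/n$.

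The statistic $Z_t$ is a sum or a product of one term per population, and sample $t$ affects only one term, $z$. Up to sign and an interchange of $S$ and $F$, the possibilities are listed below. The second and third columns give the previous value $z'$ of the term and the value of $u_t$, first for a success and then for a failure. The entries are valid on $\{P_t>0\}$, where all counters are at least $2$. The last two columns are conditional on $\cF_t$, and follow directly from the preceding ones.
\[
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|c|c|c|c}
z&z'&u_t&\Var[z']&\E[(z')^{2\alpha}u_t]\\
\hline
H_S-H_F&z-\frac1S,\ \ z+\frac1F&\frac1{S^2},\ \ \frac1{F^2}&\frac1{SF}&\frac1{SF}\\
\frac S{F+1}&\frac{S-1}{F+1},\ \ \frac SF&\frac1{(S-1)^2},\ \ \frac1{(F+1)^2}&\frac S{F(F+1)^2}&\frac S{F(F+1)^2}\\
H_S-H_n&z-\frac1S+\frac1n,\ \ z+\frac1n&\frac1{S^2},\ \ 0&\frac F{Sn^2}&\frac1{Sn}\\
\frac Sn&\frac{S-1}{n-1},\ \ \frac S{n-1}&\frac1{(S-1)^2},\ \ 0&\frac{SF}{n^2(n-1)^2}&\frac S{n(n-1)^2}\\
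\frac{n+1}{S+1}&\frac nS,\ \ \frac n{S+1}&\frac1{(S+1)^2},\ \ 0&\frac F{S(S+1)^2}&\frac n{S(S+1)^2}
\end{array}
\]
In every row the conditional mean of $z'$ is $z$. Thus, on $\{P_t>0\}$, with $d_t=\Var[Z_{t-1}\mid\cF_t]$,
\begin{equation}
\label{eq:onestep}
\E[Z_{t-1}\mid\cF_t]=Z_t,\qquad
\E[Z_{t-1}^{2\alpha}\mid\cF_t]=Z_t^{2\alpha}+\alpha d_t,\qquad
\E[Z_{t-1}^{2\alpha}u_t\mid\cF_t]=d_t+\varepsilon_t.
\end{equation}
Here $\varepsilon_t=0$ for OR and LOR. For RR and LRR, $\varepsilon_t=Z_t^{2\alpha}/(n-\alpha)^2$ if the sample is from population $1$, and $\varepsilon_t=Z_t^{2\alpha}/(n+\alpha)^2$ if it is from population $2$. On $\{P_t=0\}$, set $d_t=\varepsilon_t=0$.

\emph{Step 2: telescoping.}
Let $G(k)=0$ for $k<r$, and for $k\ge r$ let
\[
G(k)=\sum_{i=r}^k\frac1{i^2}\quad\text{if }\alpha=0,\qquad
G(k)=\frac{rk}{(r-1)(k+1)}-1\quad\text{if }\alpha=1.
\]
Then $G(k)$ increases to $A_r$, and $k^2(G(k)-G(k-1))=\ind{k\ge r}+\alpha G(k)$ for $k\ge1$. Define
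\[
G_t=\sum_k\pi_k(\bx_t)G(k)=\sum_{k\ge1}h_k(\bx_t)\big(G(k)-G(k-1)\big),
\qquad g_t=P_t+\alpha G_t.
\]
Both vanish on $\{P_t=0\}$. By Eq.~\eqref{eq:key},
\begin{equation}
\label{eq:Gstep}
G_t-G_{t-1}=u_tg_t.
\end{equation}
Combining this with Eq.~\eqref{eq:onestep},
\[
\E\big[Z_t^{2\alpha}G_t-Z_{t-1}^{2\alpha}G_{t-1}\bigm|\cF_t\big]
=-\alpha G_td_t+g_t(d_t+\varepsilon_t)=P_td_t+g_t\varepsilon_t.
\]
Now $G_0=0$ and $0\le G_t\le A_r$. Almost surely $G_t\to A_r$ and, by the strong law of large numbers, $Z_t\to\zeta$. For $\alpha=1$, $Z_t$ is bounded by a product of at most two independent factors of the form $(n+1)/(B+1)$ with $B$ binomial. Their third moments are bounded in $n$, by Eq.~\eqref{eq:bin1} and the inequality $6(B+1)^3\ge(B+1)(B+2)(B+3)$. Hence $Z_t^{2\alpha}G_t$ is uniformly integrable. Taking expectations and summing over $t$ gives
\begin{equation}
\label{eq:master}
\sum_{t\ge1}\E[P_td_t]+Q=\zeta^{2\alpha}A_r,\qquad
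Q=\sum_{t\ge1}\E[g_t\varepsilon_t]\ge0.
\end{equation}

\emph{Step 3: mean and variance.}
Let $D_t=\ind{T\le t}(Z_{t-1}-Z_t)$. Each $D_t$ is bounded and $\cF_{t-1}$-measurable, with $\E[D_t\mid\cF_t]=0$ and $\E[D_t^2]=\E[P_td_t]$. These variables are therefore centred and orthogonal, and by Eq.~\eqref{eq:master} their series converges in mean square. Its almost sure sum is $Z_{T-1}-\zeta$. Consequently $\hat\zeta$ is unbiased, and
\begin{equation}
\label{eq:varQ}
\Var[\hat\zeta]=\sum_{t\ge1}\E[P_td_t]=\zeta^{2\alpha}A_r-Q.
\end{equation}
For OR and LOR, $Q=0$, which proves Eq.~\eqref{eq:varOR}.

\emph{Step 4: RR and LRR.}
Let $b_t=\E[g_tZ_t^{2\alpha}]$. From Eq.~\eqref{eq:Gstep} and $P_{t-1}\le P_t$ it follows that $g_{t-1}\le g_t(1-\alpha u_t)$. Then Eq.~\eqref{eq:onestep} gives $b_{t-1}\le\E[g_t(Z_t^{2\alpha}-\alpha\varepsilon_t)]\le b_t$. Since $b_1=b_2=0$,
\begin{equation}
\label{eq:Qlow}
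Q=\sum_{n\ge2}\left(\frac{b_{2n-1}}{(n-\alpha)^2}+\frac{b_{2n}}{(n+\alpha)^2}\right)
\ge2\sum_{n\ge2}\frac{b_{2n-1}}{n^2}.
\end{equation}
Let $\kappa=1/(1-\gamma)$, which is $(r+1)/r$ for LRR and $(r+1)^2/(r(r-1))$ for RR. It will be shown that, if sample $t$ is the $n$-th one of population $i$, with $n\ge2$,
\begin{equation}
\label{eq:claim}
\E[P_td_t]\le\kappa\,\frac{q_i}{p_i}\,\frac{b_{t-1}}{n^2}.
\end{equation}

Condition on the other population, and write $P_t=h(S)$, with $h$ non-decreasing. Then $P_{t-1}=h(S')$, where $S'\in\{S-1,S\}$ is the previous number of successes. For RR, the squared term of the other population is a common factor of $d_t$ and $Z_{t-1}^2$, and can be left out. By Eq.~\eqref{eq:bin2}, the mean of $P_td_t$ then equals $q_i/(p_in^2)$ times the mean of
\[
h(S-1)\frac S{S-1},\qquad
h(S-1)\frac{S(S-1)}{(n-1)^2},\qquad
h(S-1)\frac{n^2}{S(S-1)}
\]
for the third, fourth and fifth rows of the table respectively. Each expression is understood as $0$ if $h(S-1)=0$. If $h(S-1)>0$, then $S$ is at least $r+1$, $r+2$ and $r$ respectively. The corresponding values of $(z')^{2\alpha}$ are $1$, at least $(S-1)^2/(n-1)^2$, and at least $n^2/(S+1)^2$. The three expressions are therefore at most $h(S')(z')^{2\alpha}$ multiplied by
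\[
\frac{r+1}r,\qquad\frac{r+2}{r+1},\qquad\frac{(r+1)^2}{r(r-1)}.
\]
Each factor is at most the applicable $\kappa$. As $P_{t-1}\le g_{t-1}$, Eq.~\eqref{eq:claim} follows.

In Eq.~\eqref{eq:claim}, $b_{t-1}\le b_{2n-1}$. Summing over $t$, and using $I=q_1/p_1+q_2/p_2$ and Eq.~\eqref{eq:Qlow}, gives $\Var[\hat\zeta]\le\kappa IQ/2$. By Eq.~\eqref{eq:varQ}, $v\le\kappa I(A_r-v)/2$, that is, $v\le A_rI/(I+2/\kappa)$. Substituting $I=2(1-\delta)/\delta$ yields Eq.~\eqref{eq:varRR}.
\qed

\subsection{Proof of Proposition~\ref{prop:time}}

The argument is given for general $l_1,l_2$. Let $\tau_t$ be the time assigned to sample $t$, so that $U=\tau_T$ when $l_1=l_2=1$. It will be shown that
\begin{equation}
\label{eq:tau}
\E[\tau_T]\le s\,(J_1/l_1+J_2/l_2),\qquad s=r+\alpha.
\end{equation}

\emph{Step 1: renewal processes.}
Split the sequence of population $i$ into independent, identically distributed cycles, with lengths $L_1,L_2,\dots$. For RR and LRR, a cycle consists in waiting for a success. For OR and LOR, it consists in waiting for a success and then for a failure. In either case $\E[L_1]=J_i$. Let $K_i(n)$ be the number of cycles completed within the first $n$ samples, and $\bK_t=(K_1(n_{1,t}),K_2(n_{2,t}))$.

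For OR and LOR, $K_i(n)$ is the number of successes that are immediately followed by a failure. Among the arrangements of $S$ successes and $F$ failures, exactly $\binom Sk\binom Fk$ have $k$ such occurrences, because the arrangement is determined by choosing which successes and which failures take part in them. Given the counts, $K_i(n)$ thus has law $\pi_k(S_i,F_i)$.

Let $\by_t$ be the vector in Eq.~\eqref{eq:x} with $\alpha$ replaced by $0$. By monotonicity and Eq.~\eqref{eq:shift}, $h_r(\bx_t)\ge h_s(\by_t)$. Moreover $\E[h_s(\by_t)]=\E[h_s(\bK_t)]$. This follows from Eq.~\eqref{eq:four} for OR and LOR, and from $\by_t=\bK_t$ for RR and LRR. Hence $\Pr[T\le t]\ge\E[h_s(\bK_t)]$. The right-hand side is a distribution function in $t$, and $\tau_t$ is non-decreasing, so
\begin{equation}
\label{eq:tau2}
\E[\tau_T]\le\sum_{t\ge1}\tau_t\E[h_s(\bK_t)-h_s(\bK_{t-1})].
\end{equation}

\emph{Step 2: an inequality for cycle lengths.}
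For all $n\ge0$,
\begin{equation}
\label{eq:cycle}
\E[L_1\mid K_i(n),K_i(n+1)]\ge\frac{n+1}{K_i(n)+1}.
\end{equation}
To see this, let $K_i(n)=k$. If $k=0$ then $L_1\ge n+1$. If $K_i(n+1)=k+1$, the conditioning event is $L_1+\dots+L_{k+1}=n+1$, and equality holds by symmetry.

In the remaining case, $K_i(n+1)=k\ge1$, let $V=n+1-L_1-\dots-L_k$. Write $f(a)=\Pr[L_1=a]$ and $\bar f(a)=\Pr[L_1>a]$. The conditional probability function of $(L_1,\dots,L_k,V)$ is proportional to $f(a_1)\cdots f(a_k)\bar f(b)$, on positive integers with sum $n+1$. The function $f$ is geometric or a convolution of two geometric functions. It is therefore log-concave, so $f/\bar f$ is non-decreasing and
\[
(a_1-b)\big(f(a_1)\bar f(b)-f(b)\bar f(a_1)\big)\ge0.
\]
Pairing each outcome with the one that interchanges $a_1$ and $b$ shows that the conditional mean of $V$ is at most that of $L_1$. Since $L_1,\dots,L_k$ have equal conditional means, Eq.~\eqref{eq:cycle} follows.

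\emph{Step 3: change of weights.}
From Eqs.~\eqref{eq:pi1} and \eqref{eq:keybeta},
\[
h_s(x+1,y)-h_s(x,y)
=s\left(\frac1{x+1}+\frac1{y+1}\right)\big(h_s^1(x+1,y)-h_s^1(x,y)\big),
\]
and the same relation holds for an increment of $y$. Let $\Delta_t=h_s^1(\bK_t)-h_s^1(\bK_{t-1})$. These variables are non-negative, and their sum is at most $1$. As $\tau_t\le(n_{i,t-1}+1)/l_i$ for both values of $i$, Eq.~\eqref{eq:tau2} implies
\[
\E[\tau_T]\le s\sum_{i=1}^2\frac1{l_i}\sum_{t\ge1}
\E\left[\frac{n_{i,t-1}+1}{K_i(n_{i,t-1})+1}\,\Delta_t\right].
\]
For fixed $i$ and $n=n_{i,t-1}$, the variable $\Delta_t$ is a function of $K_i(n)$, $K_i(n+1)$ and the other population. By Eq.~\eqref{eq:cycle} and independence, the inner sum is at most $\sum_t\E[L_1\Delta_t]\le\E[L_1]=J_i$. This proves Eq.~\eqref{eq:tau}.
\qed

\subsection{Proof of Proposition~\ref{prop:groups}}

Steps 1--3 in the proof of Theorem~\ref{thm:var} hold for any deterministic reading order in which both populations appear infinitely often. They give unbiasedness and Eq.~\eqref{eq:varQ}. The number of groups is $\lceil\tau_T\rceil$, so the last claim follows from Eq.~\eqref{eq:tau}.
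\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Condition on $R$. It will first be shown that the result of step 3 is unbiased, with $v\le A_R$, and that
\begin{equation}
\label{eq:givenR}
\E[U\mid R]\le(R+\alpha)I+9\sqrt M.
\end{equation}
For OR and LOR, Theorem~\ref{thm:var} and Proposition~\ref{prop:time} give this with $v=A_R$ and without the last summand. For RR and LRR with $M<9$ they also suffice, because $J=I+2$ and $2(R+\alpha)\le2M+4\le9\sqrt M$ for $1\le M<9$.

Consider then RR or LRR with $M\ge9$. Each pilot variable equals $1$ with probability
\[
p_1p_2+\frac{p_1q_2p_2+q_1p_2p_1}{p_1+p_2}=\delta,
\]
and needs $1+2(p_1q_2+q_1p_2)/(p_1+p_2)<3$ pairs on average. Also $\lambda\ge3$ and $\lambda(N+2)\le M<R$, so $R'>6$. By Theorem~\ref{thm:var}, the result of step 3 is unbiased given $B$.

The increments $1/A_{k+1}-1/A_k$ are at most $1$. This is immediate for RR. For LRR the increment equals $1/(k^2\psi'(k)\psi'(k+1))$, and the Cauchy--Schwarz inequality gives
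\[
\psi'(k)\psi'(k+1)\ge\bigg(\sum_{i\ge k}\frac1{i(i+1)}\bigg)^2=\frac1{k^2}.
\]
Thus $1/A_{R'}\ge M-\lambda B$. For the parameter $R'$, $\gamma<3/(R'+1)<\lambda A_{R'}$. Let $B'$ be $B$ plus an independent Bernoulli variable with parameter $\delta$. Using Eq.~\eqref{eq:varRR}, Jensen's inequality and $\lambda\le M/(N+2)$ in turn,
\[
v\le\E\left[\frac{1-\delta}{M-\lambda B-\lambda\delta}\right]
\le\E\left[\frac{1-\delta}{M-\lambda B'}\right]
\le\frac{1-\delta}M\E\left[\frac{N+2}{N+2-B'}\right]\le\frac1M=A_R.
\]
The last inequality is Eq.~\eqref{eq:bin1}, since $N+1-B'$ is binomial with parameters $N+1$ and $1-\delta$.

By Proposition~\ref{prop:time} and $\delta J=2$,
\[
\E[U\mid R]\le3N+(R+\alpha-\lambda N\delta)J=(R+\alpha)I+2(R+\alpha-\lambda N)+3N.
\]
Here $R+\alpha\le M+2$, $\lambda N>M-3\lambda$ and $N\le M/\lambda-2$. The last two summands therefore add up to less than $6\lambda+3M/\lambda$. This is at most $9\sqrt M$ because $\sqrt M/2\le\lambda\le\sqrt M$, which proves Eq.~\eqref{eq:givenR}.

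It remains to average over $R$. Eqs.~\eqref{eq:upOR} and \eqref{eq:upRR} follow from $\E[R]+\alpha=c(A)$ and $\E[\sqrt M]\le\sqrt{\E[R]}$. For $\alpha=0$, Eq.~\eqref{eq:omega} gives $v\le\E[A_R]=A$. For $\alpha=1$, it gives $\E[1-1/R]=1/(1+A)$. Step 4 thus preserves unbiasedness, and
\[
\frac{\E[\hat\zeta^2]}{\zeta^2}\le(1+A)^2\E\left[\Big(1-\frac1R\Big)^2\frac R{R-1}\right]=1+A.
\]
For OR and LOR these bounds on the error are equalities.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).}
The proof uses the standard method of limits of Bayes risks \cite[chapter~5]{Lehmann}. For $\alpha=0$, take the estimate $Y=\hat\zeta$ with loss $(Y-\zeta)^2$. For $\alpha=1$, take $Y=\hat\zeta/(1+A)$ with loss $(Y/\zeta-1)^2$. In both cases the risk is at most $A/(1+\alpha A)$ for all $p_1,p_2$.

Fix $p_2=1/2$, and give $p_1$ a beta prior with parameters $a\in(0,1)$ and $2$. Expectations below include the prior. By hypothesis $U$ is finite almost surely. Let $S$ and $F$ be the numbers of successes and failures of population $1$ in the $U$ pairs. Whatever the stopping rule, the posterior of $p_1$ is beta with parameters $s=S+a$ and $f=F+2$.

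Since $1\le p_1I\le1+p_1/q_1+4p_1$, with $\E[p_1/q_1]=a$ and $\E[p_1]<a$, Wald's identity gives
\begin{equation}
\label{eq:wald}
\E[S]=\E[p_1U]\le C+o(1)\qquad\text{as }a\to0.
\end{equation}

Let $r,\omega$ be as in Eq.~\eqref{eq:omega}, and let $\Lambda$ be the affine function that agrees with $\ell$ at $r$ and $r+1$. It is strictly decreasing, and by convexity $\Lambda(k)\le\ell(k)$ for all integers $k\ge1$. It will be shown that, for $a$ small enough, the posterior risk of any estimate is at least
\begin{equation}
\label{eq:post}
\Lambda(S-\alpha)-3a-\xi,
\end{equation}
where $\xi=1/U$ if $S\ge1$ and $\xi=0$ otherwise.

For $\alpha=0$, the least posterior risk is the posterior variance. It equals $\psi'(s)+\psi'(f)$ for LOR and $\psi'(s)-\psi'(s+f)$ for LRR. If $S=0$ it is at least $1/a^2$, which exceeds $\Lambda(0)$ for small $a$. If $S\ge1$ it is at least $\psi'(S)-3a-1/U$, because $|\psi''|<3$ on $[1,\infty)$ and $\psi'(U+2)<1/U$.

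For $\alpha=1$ and $S\le1$, the posterior mean of $\zeta^{-2}$ is infinite. The least posterior risk is then $1$, whereas $\Lambda(S-1)\le\Lambda(-1)=2/r\le1$. For $S\ge2$ the least posterior risk is $1-m_1^2/m_2$, where $m_j$ is the posterior mean of $\zeta^{-j}$. The ratio $m_1^2/m_2$ equals
\[
\frac{s-2}{s-1}\cdot\frac f{f+1}\quad\text{for OR},\qquad
\frac{s-2}{s-1}\left(1+\frac1{U+a}\right)\quad\text{for RR}.
\]
Thus the risk is at least $1/(s-1)-1/U\ge\ell(S-1)-a-1/U$. This establishes Eq.~\eqref{eq:post}.

For every integer $n\ge1$, $\E[\xi]\le\Pr[S\ge1,\,U\le n]+1/n\le na+1/n$. Hence $\E[\xi]\to0$ as $a\to0$. Taking expectations in Eq.~\eqref{eq:post} and using Eq.~\eqref{eq:wald},
\[
\Lambda(r+\omega)=\frac A{1+\alpha A}\ge\Lambda(C-\alpha)-o(1).
\]
Letting $a\to0$ gives $C\ge r+\omega+\alpha=c(A)$.

\emph{Part (b).}
This is a two-point argument. Let $U_0$ and $Y_0$ be the number of pairs and the estimate when all inputs are successes; they depend only on the internal randomization. Since $\E[U]\ge\sum_{n\ge0}(p_1p_2)^n\Pr[U_0>n]$, the lower limit in the statement is at least $\E[U_0]$. It may be assumed that this mean is finite.

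Fix $s>0$. Restrict the risk to the event that only successes are observed, and let $(p_1,p_2)$ tend to $(e^{-s},1)$ or to $(1,e^{-s})$. By Fatou's lemma, $\E[e^{-sU_0}w_\pm]\le A$, where $w_\pm=(Y_0\pm s)^2$ for LRR and $w_\pm=(Y_0e^{\pm s}-1)^2$ for RR. Minimizing over $Y_0$ shows that $w_++w_-$ is at least $2s^2$ for LRR and at least $1-1/\cosh2s$ for RR. Both values are at least $2s^2/(1+2s^2)$. By Jensen's inequality,
\[
e^{-s\E[U_0]}\le\E[e^{-sU_0}]\le A/s^2+2A.
\]
For $s=3\sqrt A$ and $A\le1/9$ the right-hand side is at most $1/3$. Therefore $\E[U_0]\ge(\log3)/(3\sqrt A)>1/(3\sqrt A)$.
\qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Substitute Theorem~\ref{thm:var} and Proposition~\ref{prop:time} into Eq.~\eqref{eq:eff}. The ratio $I/J$ is $1$ for OR and LOR, and $1-\delta$ for RR and LRR. Together with $1/A_r\ge r-\mu\ge1/A$, this gives Eqs.~\eqref{eq:effOR} and \eqref{eq:effRR}. The bounds $1-5A$ and $1-3A/2$ follow because $\gamma<3A$ for RR and $\gamma<A$ for LRR.

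For the comparison, consider first the leading factors. For RR and OR, $r_0=r$ and they coincide. For LRR and LOR, $r_0\le r+1$, so $1-5/(4r_0)<1-1/(2r)$. This settles OR and LOR. It also settles LRR, where the second factor in Eq.~\eqref{eq:oldRR} is $1-\phi<1-\gamma\delta$.

For RR with $A<1/4$, one has $r\ge6$ and $\gamma\le19/49<2/5$. Let $y=\phi\sqrt{r^2-1}$. If $y\ge1$, then $\sqrt{1+y^2}-1\ge(\sqrt2-1)y$, so the second factor in Eq.~\eqref{eq:oldRR} is less than $1-2\phi/5$. If $y<1$, then $\phi<1/2$, and the third factor is
\[
\frac1{1+\phi/(2\sqrt y)}<\frac1{1+\phi/2}<1-\frac{2\phi}5.
\]
Both factors lie in $(0,1)$, so in either case their product is less than $1-\gamma\delta$.
\qed

\begin{thebibliography}{11}

\bibitem{Abel}
Abel U, Acu AM, Heilmann M, Ra\c{s}a I (2025) Kernels for composition of positive linear operators. arXiv:2506.23579

\bibitem{Haldane}
Haldane JBS (1945) On a method of estimating frequencies. Biometrika 33(3):222--225

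\bibitem{Huber}
Huber M (2017) A Bernoulli mean estimate with known relative error distribution. Random Structures and Algorithms 50(2):173--182. Preprint version: arXiv:1309.5413

\bibitem{Jewell}
Jewell NP (1986) On the bias of commonly used measures of association for $2\times2$ tables. Biometrics 42(2):351--358

\bibitem{Lehmann}
Lehmann EL, Casella G (1998) Theory of Point Estimation, 2nd edn. Springer

\bibitem{MendoOdds}
Mendo L (2025) Estimating odds and log odds with guaranteed accuracy. Statistical Papers 66(1):1--17. arXiv:2404.17705

\bibitem{MendoRatio}
Mendo L (2026) Estimation of relative risk, odds ratio and their logarithms with guaranteed accuracy and controlled sample size ratio. Statistical Papers 67(3):1--55. arXiv:2503.04876

\bibitem{MendoRare}
Mendo L (2026) Efficient estimation of relative risk, odds ratio and their logarithms for rare events. arXiv:2604.04278

\bibitem{MZ}
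Mohammed M, Zeilberger D (2004) The Markov--WZ method. Electronic Journal of Combinatorics 11:R53

\bibitem{Pathak}
Pathak PK (1976) Unbiased estimation in fixed cost sequential sampling schemes. Annals of Statistics 4(5):1012--1017

\bibitem{Siegmund}
Siegmund D (1982) A sequential confidence interval for the odds ratio. Probability and Mathematical Statistics 2(2):149--156

\end{thebibliography}

\end{document}
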